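# Semi-Federated Learning Can Diverge on IID Data: An Exact Threshold and the Optimal Over-the-Air Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In semi-federated learning (SemiFL), one part of the data trains all layers through over-the-air aggregation, while the rest trains only the deep layers at the base station. We ask what this iteration converges to when the data split is kept fixed. For high-dimensional least squares with independent and identically distributed (IID) Gaussian data, the answer depends on one explicit number $R$. If $R>1$, SemiFL diverges for every non-summable learning-rate schedule. If $R<1$, its fixed point has excess loss $R/(1-R)$ times the label-noise variance. This point attracts the iterates when there is no amplitude distortion and, under a sample-size condition, for every amplification. Amplitude distortion therefore decides both whether training converges and where it ends. Removing it can cause divergence, and its optimal value, which we give in closed form, always exceeds one.

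## I. Introduction

Federated learning (FL) keeps data on devices but makes little use of the computing power of the base station (BS). SemiFL moves part of the training to the BS [2]. Zheng *et al.* [1] recently combined FL with split learning (SL) for this purpose. Devices aggregate the gradients of their FL samples over the air. For their SL samples they upload intermediate outputs, which the BS uses to train the deep layers.

### A. Motivations

Over-the-air aggregation multiplies the FL gradient by a controllable amplitude distortion $a$. In [1], this factor serves as a learning rate. It is raised early in training, and it is reset to one in the stable region, where the mean squared error (MSE) of aggregation is kept small.

The analysis in [1] treats the FL and SL gradients as unbiased estimates of one gradient. If the split is reused across rounds, however, the shallow and deep layers descend two different empirical losses, and the update is in general not the gradient of any function. For IID data the two losses have the same expectation, so the mismatch looks harmless. *Does SemiFL converge when the data are IID and the learning rate is small enough?*

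The factor $a$ multiplies the FL gradient but not the SL gradient. It thus changes the balance between the two datasets, which no learning rate can do. *Which amplitude distortion gives the best final model?*

### B. Related Work

The closest algorithms are partial-training methods. In FedPMT [3], weak clients update only the deep layers. The authors of [4] proved convergence for static partial training under an added assumption on the alignment of masked gradients. The authors of [5] studied subnetwork training on quadratics, proved convergence under a matrix positivity condition, and identified an irreducible bias. These are sufficient conditions, and they do not determine when IID data lead to convergence.

The high-dimensional risk of ordinary least squares is well known [6]. Weighting several datasets was studied in [7] for surrogate data and in [8] for missing covariates. These works concern the statistical error of an estimator, and the stability of a non-gradient iteration does not arise in them.

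Stability transitions of random systems go back to May [9], and Frobenius-norm criteria for spectral edges appear in [10]. The authors of [11] controlled eigenvalues outside the limiting spectrum of non-Hermitian matrix polynomials. To produce eigenvalues inside it, Śniady [12] added an independent Gaussian matrix. Our divergence proof is in that spirit, but it has to find the Gaussian component within the data. Our main imported tool is the intrinsic freeness theory of [13].

### C. Contributions and Organization

- We prove that SemiFL diverges on IID data when an explicit index $R(a)$ exceeds one. A positive fraction of all modes is then unstable.
- We prove convergence below the same threshold, for $a=1$ and for every $a>1$ under a sample-size condition. We also obtain the exact limiting loss. No alignment assumption is used.
- We derive the smallest stabilizing amplitude and the optimal amplitude. In particular, a low MSE threshold can exclude every convergent design.

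To our knowledge, this is the first exact stability threshold for SemiFL, or for partial-layer training, on IID data.

Section II gives the model, and Section III states the theorems. Section IV configures the amplitude, Section V evaluates the formulas, and Section VI concludes. The proofs of the theorems are in the appendices.

## II. System Model

### A. SemiFL Framework

There are $K$ devices with equally many samples, $n$ in total. Each device assigns a fraction $\rho_E$ of its samples to SL and a fraction $\rho_L=1-\rho_E$ to FL. The assignment is made once, independently of the data. Write $n_L=\rho_Ln$ and $n_E=\rho_En$.

The model $w=(w_s,w_d)$ has $Q_1$ shallow and $Q_2$ deep parameters, and $Q=Q_1+Q_2$. On input $x=(x_s,x_d)$ it predicts $x_s^\top w_s+x_d^\top w_d$. For an SL sample, the BS receives $x_s^\top w_s$, $x_d$ and the label. It can therefore compute the deep gradient only. Linearizing a split network gives the same structure, with $x$ the derivative of the output with respect to $w$.

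Let $(X_L,y_L)$ and $(X_E,y_E)$ collect the FL and SL samples. The averaged gradients of the squared loss are
$$g^L(w)=X_L^\top(X_Lw-y_L)/n_L,\qquad g^E(w)=X_E^\top(X_Ew-y_E)/n_E .$$

### B. Over-the-Air Gradient Aggregation

The BS receives $a\,g^L(w_t)+\mathsf n_t$. Here $a=\sqrt{\omega/\nu}$, where $\omega$ is the power scaling factor and $\nu$ is the normalizing factor. The noises $\mathsf n_t\sim\mathcal N(0,\frac{\sigma^2}{2\nu}I)$ are independent of each other and of the data. With $P=\mathrm{diag}(0,I_{Q_2})$, the update of [1] is
$$w_{t+1}=w_t-\eta_t\Big[\mathrm{diag}(I,\rho_LI)\big(a\,g^L(w_t)+\mathsf n_t\big)+\rho_EP\,g^E(w_t)\Big].\tag{1}$$
The learning rates $\eta_t>0$ are deterministic. The bracket is affine in $w_t$, with the non-symmetric matrix
$$M=\tfrac1n\Lambda\big(X_L^\top X_L+a^{-1}PX_E^\top X_E\big),\qquad \Lambda=a\,\mathrm{diag}(I/\rho_L,I).\tag{2}$$
The aggregation error is measured in [1] by
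$$\mathrm{MSE}=(a-1)^2/K+\sigma^2/(2\nu).\tag{3}$$

## III. Convergence Analysis and Problem Formulation

### A. Convergence Analysis

Put $\gamma_j=Q_j/n$ and $\gamma=\gamma_1+\gamma_2$.

**Assumption 1.** The samples are IID, with $x\sim\mathcal N(0,\Sigma)$ and $y=x^\top w^\circ+\xi$. The noise $\xi\sim\mathcal N(0,\sigma_y^2)$ is independent of $x$, and $\sigma_y\ge0$ is fixed.

**Assumption 2.** As $n\to\infty$, the numbers $\gamma_1$, $\gamma_2$, $\rho_E$, $\rho_L-\gamma$, $a$ and all eigenvalues of $\Sigma$ stay in a fixed compact subset of $(0,\infty)$.

Throughout, $\epsilon>0$ is fixed, and $c,C$ are positive constants independent of $n$. "With high probability" (w.h.p.) means with probability tending to one over the data. The excess test loss is $\mathcal E(w)=(w-w^\circ)^\top\Sigma(w-w^\circ)$.

The covariance enters our results only through the mean variance inflation factor
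$$V=\frac1{Q_2}\mathrm{tr}\big[\Sigma_{22}(\Sigma^{-1})_{22}\big]=\frac1{Q_2}\sum_{i=1}^{Q_2}\frac1{1-r_i^2}\ \ge1 .$$
Here the $r_i$ are the canonical correlations between $x_s$ and $x_d$, padded with zeros. The function
$$\mathsf a(\ell)=\frac{(1-\ell)(\rho_E-\gamma_2\ell)}{\ell\,(\rho_L-\gamma+\gamma_2\ell)}\tag{4}$$
is a decreasing bijection from $(0,\min\{1,\rho_E/\gamma_2\})$ onto $(0,\infty)$. Let $\ell_a$ solve $\mathsf a(\ell_a)=a$. It plays the role of the effective share of SL data in the deep layers. Define
$$\boxed{R(a)=\frac{\gamma-2\gamma_2\ell_a}{\rho_L}+\frac{V\gamma_2\,\ell_a^2}{\rho_L\rho_E}.}\tag{5}$$

**Theorem 1 (Divergence).** *Under Assumptions 1 and 2, let $R(a)\ge1+\epsilon$. There is $c>0$ such that w.h.p. $M$ has at least $cn$ eigenvalues with real part at most $-c$. On this event, if $\sigma>0$ and $\sum_t\eta_t=\infty$, then for every $w_0$, almost surely,*
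$$\liminf_{t\to\infty}\frac{\|w_t\|}{\prod_{j<t}(1+c\eta_j)}>0,\qquad\text{and hence}\quad\mathcal E(w_t)\to\infty .$$
*If $\sigma=0$, the same holds for Lebesgue-almost every $w_0$.*

*Proof:* See Appendix B.

**Theorem 2 (Convergence).** *Under Assumptions 1 and 2, let $R(a)\le1-\epsilon$.*

*(i) W.h.p. the noiseless update has a unique fixed point $\bar w$, and*
$$\mathcal E(\bar w)-\sigma_y^2\,\frac{R(a)}{1-R(a)}\to0\quad\text{in probability}.\tag{6}$$

*(ii) Suppose also that $a=1$, or that $a>1$ and $n_L\ge Q+Q_2$. Then w.h.p. every eigenvalue of $M$ has real part at least $c$. On this event, if $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$, then $w_t\to\bar w$ almost surely from every $w_0$.*

*Proof:* See Appendix C.

**Remark 1.** The theorems have the following consequences.

- Divergence occurs even with noiseless labels and a noiseless channel. In that case the FL data alone determine $w^\circ$ exactly.
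- Fixed layer-wise learning rates do not move the threshold, because the proofs allow $\Lambda$ to be any block-diagonal positive definite matrix with spectrum in a fixed compact subset of $(0,\infty)$.
- For $a=1$ and $\sigma=0$, update (1) is also partial training with two client classes, one local step and per-layer averaging. A convergence theorem for such methods thus needs an extra hypothesis even for IID data.

**Remark 2.** Theorem 1 does not contradict the bounds in [1], which assume that both gradients are unbiased at the current iterate. With a fixed split, the iterate depends on the split and this assumption fails. Redrawing the split uniformly in every round restores it, but then every sample is eventually uploaded.

### B. Problem Formulation

The gradient-uploading energy in [1] depends on $\omega$ and not on $\nu$. The BS can therefore change $a$ through $\nu$ without changing the transmit energy per round. Since the limit in (6) increases with $R$, the design problem for the stable region is
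$$\min_{a>0}\ R(a).\tag{7}$$

## IV. Proposed Amplitude Configuration

Discarding the SL data gives ordinary least squares, whose excess loss is (6) with $R=\gamma/\rho_L$ [6]. We first compare this baseline with the choice $a=1$.

**Corollary 1 (No distortion).** *Let $a=1$ and*
$$V_c=\frac{(1-\gamma_1)\big[(\rho_L-\gamma)(1-\gamma_1)+2\rho_E\gamma_2\big]}{\rho_E\gamma_2}.$$
*In the sense of Theorems 1 and 2, SemiFL converges if $V\le V_c-\epsilon$ and diverges if $V\ge V_c+\epsilon$. Moreover, $R(1)$ exceeds the baseline $\gamma/\rho_L$ exactly when $V>2(1-\gamma_1)$.*

*Proof:* Equation (4) gives $\ell_1=\rho_E/(1-\gamma_1)$. Substitute this in (5). ∎

**Corollary 2 (Necessary distortion).** *If $V>V_c$, then $R(a)>1$ exactly when $a<a_c$, where*
$$a_c=\mathsf a(\ell_c)>1,\qquad \ell_c=\frac{\rho_E}{V}\left(1+\sqrt{1+\frac{V(\rho_L-\gamma)}{\rho_E\gamma_2}}\right).$$
*In particular, every design with $\mathrm{MSE}<(a_c-1)^2/K$ has $R(a)>1$.*

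*Proof:* The right side of (5) is a convex quadratic in $\ell_a$. It is below one at zero, equals one at $\ell_c$, and exceeds one at $\ell_1$. Now use the monotonicity of $\mathsf a$, and then (3). ∎

**Corollary 3 (Optimal distortion).** *The unique solution of (7) is*
$$a^\star=\frac{(V-\rho_E)(V-\gamma_2)}{V(\rho_L-\gamma)+\rho_E\gamma_2}>1,\qquad R(a^\star)=\frac{\gamma-\rho_E\gamma_2/V}{\rho_L}<\frac{\gamma}{\rho_L}.$$
*If $n_L\ge Q+Q_2$, SemiFL with amplitude $a^\star$ converges, whatever the value of $V$.*

*Proof:* The quadratic (5) is minimized at $\rho_E/V<\ell_1$, and $a^\star=\mathsf a(\rho_E/V)$. Apply Theorem 2. ∎

**Remark 3.** As $\gamma\to0$, the optimum satisfies $1+(a^\star-1)\rho_L\to V$. The left side is the gain that governs early acceleration in [1, Theorem 1]. With abundant data, this gain should stay at $V$ until the end of training.

## V. Numerical Results

The table evaluates the formulas for $\rho_E=0.3$ and $\gamma_1=\gamma_2=0.1$. The entries are not simulation results. Losses are in units of $\sigma_y^2$. The FL-only baseline is $0.400$, and $V_c=15.3$.

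| $V$ | Loss at $a=1$ | $a_c$ | $a^\star$ | Loss at $a^\star$ |
|---|---|---|---|---|
| 1 | 0.322 | – | 1.19 | 0.321 |
| 5 | 0.835 | – | 9.10 | 0.383 |
| 10 | 2.566 | – | 19.1 | 0.392 |
| 20 | diverges | 1.26 | 39.1 | 0.396 |
| 50 | diverges | 2.49 | 99.1 | 0.398 |

The values $K=20$ and $\mathrm{MSE}\le0.01$ used for the stable region in [1] force $a<1.45$. In the last row, every such design diverges.

## VI. Conclusion

With a fixed data split, SemiFL has a sharp stability transition on IID data, and the same index determines its final loss. Amplitude distortion controls this index, and it is never optimal to remove it. The results are proved for Gaussian least squares and make no claim about nonlinear networks. When $R<1$, we have not determined whether the fixed point attracts the iterates if $a<1$, or if $a>1$ and $Q<n_L<Q+Q_2$.

## Appendix A: Linearization and Resolvent Estimates

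The substitution $w\mapsto\Lambda^{-1/2}w$, $x\mapsto\Lambda^{1/2}x$ removes $\Lambda$ from (2). It preserves the eigenvalues of $M$, the values of $V$ and $\mathcal E$, and both assumptions. We therefore take $\Lambda=I$.

Write $X_L=\sqrt nZ_L\Sigma^{1/2}$ and $X_E=\sqrt nZ_E\Sigma^{1/2}$, so that $Z_L,Z_E$ have independent $\mathcal N(0,1/n)$ entries. Put $\langle B\rangle=\mathrm{tr}B/n$ and $\Pi=\Sigma^{-1/2}P\Sigma^{1/2}$. Then
$$\Pi^2=\Pi,\qquad\langle\Pi\rangle=\gamma_2,\qquad\langle\Pi^\top\Pi\rangle=V\gamma_2 .\tag{8}$$
Let $\Pi_0$ be the orthogonal projection onto the range of $\Pi^\top$. It has rank $Q_2$, and $\Pi\Pi_0=\Pi$. For $J\in\{I,\Pi_0\}$ define
$$\mathcal L_J(z)=\begin{pmatrix}z\Sigma^{-1}&Z_L^\top&a^{-1}\Pi Z_E^\top\\ Z_L&-I&0\\ Z_EJ&0&-I\end{pmatrix},$$
with blocks indexed by $0,L,E$. Eliminating the last two blocks of $\mathcal L_I(z)$ leaves $\Sigma^{-1/2}(z+M)\Sigma^{-1/2}$. Thus $\det\mathcal L_I(z)$ is a nonzero constant times $\det(z+M)$.

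For $z_1,z_2$ in the closed first quadrant, put $\Xi=\mathrm{diag}(z_1I_{Q_1},z_2I_{Q_2})$ and
$$H=(I+\Sigma^{-1/2}\Xi\Sigma^{-1/2})^{-1},\qquad q_1=\langle H(I-\Pi)\rangle,\qquad q_2=\langle H\Pi\rangle .$$
For $\{j,k\}=\{1,2\}$, block inversion gives
$$q_j=\frac1n\sum_{\lambda\in\mathrm{sp}(S_j)}\frac{\lambda}{\lambda+z_j},\qquad S_j=\Sigma_{jj}-\Sigma_{jk}(z_k+\Sigma_{kk})^{-1}\Sigma_{kj},\tag{9}$$
where eigenvalues are counted with multiplicity.

**Lemma 1.** *Let $\mathcal S=\{re^{i\psi}:r\ge0,\ 0\le\psi\le\phi\}$ with $\phi\le\pi/2$, and let $z_1,z_2\in\mathcal S$. Then $\|H\|\le1$, $|q_j|\le\gamma_j$, $z_jq_j\in\mathcal S$ and $1-q_1-q_2\in\mathcal S$.*

*Proof:* The Hermitian part of $H^{-1}$ is at least $I$, so $\|H\|\le1$. If $\zeta,\zeta'\in\mathcal S$ are not both zero, then
$$|\zeta+\zeta'|\ge\max\{|\zeta|,|\zeta'|\},\qquad \frac{\zeta\zeta'}{\zeta+\zeta'}=\frac{|\zeta|^2\zeta'+|\zeta'|^2\zeta}{|\zeta+\zeta'|^2}\in\mathcal S.\tag{10}$$
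For $v\ne0$, extend $v$ to $\tilde v$ by the block $\tilde v_k=-(z_k+\Sigma_{kk})^{-1}\Sigma_{kj}v$. Then $v^*S_jv=\tilde v^*\Sigma\tilde v+z_k\|\tilde v_k\|^2$. Hence $\mathrm{sp}(S_j)\subset\mathcal S\setminus\{0\}$, and (9) and (10) give the two claims on $q_j$. Finally,
$$1-q_1-q_2=1-\gamma+\frac1n\sum_\zeta\frac{\zeta}{1+\zeta},$$
where $\zeta$ runs over the eigenvalues of $\Sigma^{-1/2}\Xi\Sigma^{-1/2}$. These lie in $\mathcal S$, so (10) applies. ∎

Given $(z_1,\ell)$, set
$$z_2=(1-\ell)z_1,\qquad\alpha=\rho_L-q_1-(1-\ell)q_2,\qquad\beta=\rho_E-\ell q_2 .$$
Call $(z_1,\ell)$ *admissible at $z$* if $z_1,z_2$ lie in the closed first quadrant, $|\ell|<1$, $|1-\ell|<1$, and
$$z=\alpha z_1,\qquad(1-\ell)\beta=a\ell\alpha .\tag{11}$$
In that case $\rho_L-\gamma\le|\alpha|\le2$ and $0<|\beta|\le2$. Define $H_L=H(I-\ell\Pi)$, $H_E=\ell H\Pi$ and
$$\mathbf v(B)=\begin{pmatrix}\langle H_L^*BH_L\rangle/\rho_L\\ \langle H_E^*BH_E\rangle/\rho_E\end{pmatrix},\qquad N_J=\big[\mathbf v(I)\ \ \mathbf v(J)\big],\qquad\mathcal R=v_1(I)+v_2(I).$$
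The $2\times2$ matrix $N_I$ has rank one and spectral radius $\mathcal R$. By (4) and (8), the pair $(0,\ell_a)$ is admissible at $0$ and has $\mathcal R=R(a)$.

We use two results from [13]. Let $X=A_0+\sum_ig_iA_i$ be a $d\times d$ Hermitian matrix with independent standard Gaussians $g_i$. Let $X_{\rm free}$ be obtained by replacing the $g_i$ with free semicircular variables with trace $\tau$. Put $v_X^2=\|\mathrm{Cov}(X)\|$ and $\sigma_X^2=\|\sum_{i\ge1}A_i^2\|$.

- By [13, Theorem 2.1], with probability at least $1-e^{-t^2}$, every eigenvalue of $X$ is within $C\{(v_X\sigma_X)^{1/2}(\log d)^{3/4}+v_Xt\}$ of the spectrum of $X_{\rm free}$.
- By [13, Theorem 2.8], for every matrix $W$ with $\mathrm{Im}\,W\succ0$,
$$\big\|\mathbb E(W-X)^{-1}-(\mathrm{id}\otimes\tau)(W-X_{\rm free})^{-1}\big\|\le v_X^2\sigma_X^2\|(\mathrm{Im}\,W)^{-5}\|.$$

**Lemma 2.** *Fix $\delta>0$. Suppose that some pair admissible at $z$ gives $N_J$ spectral radius at most $1-\delta$, and write $\mathcal L=\mathcal L_J(z)$. For large $n$, $\|\mathcal L^{-1}\|\le C$ with probability at least $1-e^{-\sqrt n}$. Moreover, for every deterministic orthogonal projection $B$,*
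$$\frac1n\begin{pmatrix}\|B[\mathcal L^{-1}]_{0L}\|_F^2\\ \|B[\mathcal L^{-1}]_{0E}\|_F^2\end{pmatrix}-(I-N_J)^{-1}\mathbf v(B)\to0\quad\text{in probability}.\tag{12}$$

*Proof:* Write $\mathcal L=A_0+Y$ with $Y=\sum_ig_iA_i$. The covariance matrix of the entries of $Y$ has norm at most $C/n$. Also $\|\mathbb EY^\top Y\|,\|\mathbb EYY^\top\|\le C$.

*1) The Dyson equation.* Let $G_0=H_L/\alpha$ and $G=\mathrm{diag}(G_0,-\frac\alpha{\rho_L}I,-\frac\beta{\rho_E}I)$. From (11) and $\Pi^2=\Pi$ we get $\alpha I+\frac\beta a\Pi=\alpha(I-\ell\Pi)^{-1}$. In addition, $z_1(I-\ell\Pi)\Sigma^{-1}=H^{-1}-I$. Hence
$$G_0^{-1}=z\Sigma^{-1}+\alpha I+\tfrac\beta a\Pi,\qquad\tfrac\beta aG_0\Pi=H_E .$$
Using $\Pi J=\Pi$, we compute
$$\mathbb E[YGY]=\mathrm{diag}\Big(-\alpha I-\tfrac\beta a\Pi,\ \tfrac{\langle H_L\rangle}\alpha I,\ \tfrac{\langle H_E\rangle}\beta I\Big).$$
Since $\langle H_L\rangle=\rho_L-\alpha$ and $\langle H_E\rangle=\rho_E-\beta$, it follows that $G^{-1}+\mathbb E[YGY]=A_0$.

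*2) Inverting the free model.* We use a standard Fock-space factorization, cf. [14]. Realize the semicircular variables as $l_i+l_i^*$, where $l_i^*l_j=\delta_{ij}$. Put $\mathsf C=\sum_iA_i\otimes l_i$ and $\mathsf A=\sum_iA_i\otimes l_i^*$. Then $\mathsf AG\mathsf C=\mathbb E[YGY]$, so
$$\mathcal L_{\rm free}=A_0+\mathsf A+\mathsf C=(1+\mathsf AG)\,G^{-1}(1+G\mathsf C).$$

Let $\Phi(T)=\mathbb E[Y^*G^*TGY]$, so that $\|(G\mathsf C)^k\|^2=\|\Phi^k(I)\|$. For $T_B=\mathrm{diag}(B,0,0)$, direct computation gives
$$G^*\Phi(T_B)G=\mathrm{diag}\Big(0,\tfrac{v_1(B)}{\rho_L}I,\tfrac{v_2(B)}{\rho_E}I\Big),\qquad\Phi^2(T_B)=T_{v_1(B)I+v_2(B)J}.\tag{13}$$
Thus $\Phi^2$ replaces $\mathbf v(B)$ by $N_J\mathbf v(B)$. Also $\Phi(I-T_I)=T_{B'}$ for some $B'$ with $\|B'\|\le C$. The matrix $N_J$ has bounded entries and spectral radius at most $1-\delta$. Therefore $\|\Phi^k(I)\|\le Ce^{-ck}$.

For the other factor, every unit vector $v$ satisfies $\sum_iA_i^*vv^*A_i\preceq(C/n)I$. Hence
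$$\|(\mathsf AG)^{k+1}\|^2=\sup_{\|v\|=1}\sum_{i_0,\dots,i_k}\|v^*A_{i_0}G\cdots A_{i_k}G\|^2\le\frac Cn\mathrm{tr}\big(G^*\Phi^k(I)G\big)\le Ce^{-ck}.$$
Both Neumann series converge, so $\|\mathcal L_{\rm free}^{-1}\|\le C$.

The operator $\mathsf A$ annihilates the vacuum, and different powers of $G\mathsf C$ send the vacuum to orthogonal subspaces. Consequently,
$$(\mathrm{id}\otimes\tau)\big[\mathcal L_{\rm free}^{-*}T_B\mathcal L_{\rm free}^{-1}\big]=\sum_{k\ge0}G^*\Phi^k(T_B)G .$$
By (13), applying $\langle\cdot\rangle$ to the $L$ and $E$ diagonal blocks of this matrix gives $(I-N_J)^{-1}\mathbf v(B)$.

*3) Transfer to the random matrix.* Take $X=\begin{pmatrix}0&\mathcal L\\ \mathcal L^*&0\end{pmatrix}$, for which $v_X^2\le C/n$ and $\sigma_X\le C$. The first cited result with $t=n^{1/4}$ gives the bound on $\|\mathcal L^{-1}\|$.

Next let $\kappa=n^{-1/20}$ and $W=i\kappa^2I+\kappa\,\mathrm{diag}(0,T_B)$. When $\|\mathcal L^{-1}\|\le C$, the upper left block of $(W-X)^{-1}$ equals
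$$-\kappa\,\mathcal L^{-*}T_B\mathcal L^{-1}+O(\kappa^2).$$
The same expansion holds for the free model. On the exceptional event, the resolvent has norm at most $\kappa^{-2}$.

By the second cited result, the expected resolvent is within $C/(n\kappa^{10})=o(\kappa)$ of its free counterpart. The normalized block traces of the resolvent are Lipschitz in $(g_i)$ with constant $C\kappa^{-4}n^{-1/2}=o(\kappa)$. Gaussian concentration and division by $\kappa$ give (12). ∎

We will also use $\|\mathcal L_J(z)-\mathcal L_J(z')\|\le C|z-z'|$. Suppose that Lemma 2 applies with the same $\delta$ throughout a bounded set. A finite net then shows that w.h.p. $\|\mathcal L_J^{-1}\|\le C$ on a $c$-neighborhood of that set.

## Appendix B: Proof of Theorem 1

We compare $\det\mathcal L_I$ with $\det\mathcal L_{\Pi_0}$. Their ratio has polynomial size for large real $z$, but is exponentially large at some $x_0>0$. This forces many zeros in the right half-plane.

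The following lemma supplies both estimates. Its second-moment step is as in [15], and its lower bound is a computation of Kac–Rice type.

**Lemma 3.** *Let $T$ be a real deterministic $Q\times n_E$ matrix with $\|T\|\le C$, and let $Z'$ be distributed as $Z_E$. Put $\vartheta=\|T\|_F^2/n$ and $\Delta=|\det(I+Z'T)|$. Each of the following holds with probability $1-O(n^{-2})$.*

*(i) If $\vartheta\le1/2$, then $n^{-9}\le\Delta\le n$.*

*(ii) If $\vartheta\ge1+\delta$ for a fixed $\delta>0$, then $\Delta\ge e^{cn}$.*

*Proof:* Let $d=\mathrm{rank}\,T\le n$. By the singular value decomposition, $\Delta=|\det B|$ with $B=I+\Gamma S$. Here $\Gamma$ is a $d\times d$ standard Gaussian matrix and $S=\mathrm{diag}(s_i)\succ0$, with $\sum s_i^2=\vartheta$ and $s_i^2\le C/n$.

Distinct principal minors of $\Gamma$ are orthogonal in $L^2$. Therefore
$$\mathbb E\Delta^2=\sum_{\mathcal I\subset\{1,\dots,d\}}|\mathcal I|!\prod_{i\in\mathcal I}s_i^2\le\sum_{j\ge0}\vartheta^j .$$
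Markov's inequality gives the upper bound in (i).

Let $\varphi$ be the density of $g\sim\mathcal N(0,I_d)$, and let $k(x)=(1+\|Sx\|^2)^{-1/2}$. Gaussian convolution gives $\mathbb E\varphi(Bx)=k(x)^d\varphi(k(x)x)$. The map $x\mapsto k(x)x$ is a bijection onto $\{y:\|Sy\|<1\}$ with Jacobian $k(x)^{d+2}$. Hence
$$\mathbb E\int k(x)^2\varphi(Bx)\,dx=\mathbb P(\|Sg\|<1)=:p_0 .$$
On the other hand, the substitution $g=Bx$ and Jensen's inequality give
$$\int k(x)^2\varphi(Bx)\,dx\ge\frac1{\Delta\,(1+\|SB^{-1}\|_F^2)} .$$

For every deterministic real matrix $A$, one has $\mathbb P(\|(A+\Gamma)^{-1}\|\ge t)\le2.35\sqrt d/t$ [16]. Since $SB^{-1}=(S^{-1}+\Gamma)^{-1}$, it follows that $\|SB^{-1}\|_F^2\le n^6$ with probability $1-O(n^{-2})$. Markov's inequality for the integral now gives $\Delta\ge1/(2n^8p_0)$ with probability $1-O(n^{-2})$.

The bound $p_0\le1$ completes (i). For (ii), the lower-tail inequality of [17, Lemma 1] gives $p_0\le\exp\big(-(\vartheta-1)^2/(4\sum s_i^4)\big)\le e^{-cn}$. ∎

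*1) A curve of real admissible pairs.* Fix $z_1=s\ge0$ and let $\ell\in(0,1)$. Then $0\le q_j\le\gamma_j$ and $\rho_L-\gamma\le\alpha\le\rho_L$. The second equation in (11) reads
$$f_s(\ell):=\frac{\rho_E}\ell-q_2-\frac{a\alpha}{1-\ell}=0 .$$
When $\ell$ increases, $S_2$ stays fixed and $S_1$ does not increase. By (9), $q_2$ is nondecreasing, while $q_1$ and $(1-\ell)q_2$ are nonincreasing. So $f_s$ decreases from $+\infty$ to $-\infty$ with slope at most $-\rho_E$. Its unique root $\ell(s)$ is continuous in $s$ and lies in $[c,1-c]$.

The pair $(s,\ell(s))$ is admissible at $z(s)=\alpha s\in[(\rho_L-\gamma)s,s]$. Let $\mathcal R(s)$ be its value of $\mathcal R$. From $\|H-I\|\le Cs$ we get $|f_s-f_0|\le Cs$ on $[c,1-c]$, and hence $|\ell(s)-\ell_a|\le Cs$. Together with $\|H\|\le C/s$, this yields
$$|\mathcal R(s)-R(a)|\le Cs,\qquad\mathcal R(s)\le C/s^2 .\tag{14}$$

Define $T(z)=(I-\Pi_0)[\mathcal L_{\Pi_0}(z)^{-1}]_{0E}$. W.h.p. $\|Z_L\|,\|Z_E\|\le3$. Fix a constant $b$ so large that $\mathcal R(s)<1$ for $s\ge b-1$ and that, on this event, $\|M\|\le b-2$ and $\|T(x)\|\le1/2$ for all real $x\ge b-1$.

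*2) The comparison matrix is invertible slightly beyond the threshold.* Along the curve, write
$$N_{\Pi_0}=\begin{pmatrix}p&p'\\ r&r'\end{pmatrix},\qquad\mathcal R=p+r,\qquad 0\le r'\le r .$$
For $s\le b/(\rho_L-\gamma)$, the matrices $H$ and $H_L$ have bounded inverses. Since $I-\Pi_0$ has rank $Q_1\ge cn$ and $\|\Pi\|_F^2\ge cn$, there is a constant $c_1\in(0,1]$ with $p-p'\ge c_1$ and $r\ge c_1$ on this range.

Let $\delta=\min\{\epsilon/2,c_1^2/4\}$, and let $s_0$ be the largest $s$ with $\mathcal R(s)=1+\delta$. By (14), $s_0$ exists and $x_0:=z(s_0)\in[c,b-1]$. Every $x\in[x_0,b]$ equals $z(s)$ for some $s\in[s_0,b/(\rho_L-\gamma)]$, and there $\mathcal R(s)\le1+\delta$. For such $s$, entrywise,
$$\big(1,\ 1-\tfrac{c_1}2\big)N_{\Pi_0}\le\big(1+\delta-\tfrac{c_1^2}2,\ 1+\delta-c_1\big)\le(1-\delta)\big(1,\ 1-\tfrac{c_1}2\big).$$
The nonnegative matrix $N_{\Pi_0}$ therefore has spectral radius at most $1-\delta$. By Lemma 2, w.h.p. $\mathcal L_{\Pi_0}^{-1}$ is bounded on a complex $c$-neighborhood of $[x_0,b]$.

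Apply (12) at $x_0$ with $B=I-\Pi_0$. The determinant $D_0=(1-p)(1-r')-p'r$ of $I-N_{\Pi_0}$ lies in $(0,1]$. Up to an error that vanishes in probability, $\|T(x_0)\|_F^2/n$ equals
$$\frac{r(p-p')+(1-p)(r-r')}{D_0}=1+\frac{p+r-1}{D_0}\ge1+\delta .\tag{15}$$

*3) Counting unstable eigenvalues.* The matrix $\mathcal L_{\Pi_0}$ depends on $Z_E$ only through $Z_E\Pi_0$, which is independent of $Z_E(I-\Pi_0)$. We may thus write $Z_E(I-\Pi_0)=Z'(I-\Pi_0)$, where $Z'$ is a copy of $Z_E$ independent of $\mathcal L_{\Pi_0}$. The matrices $\mathcal L_I$ and $\mathcal L_{\Pi_0}$ differ only by this term in block $(E,0)$. Therefore
$$h_n(z):=\frac1n\log\left|\frac{\det\mathcal L_I(z)}{\det\mathcal L_{\Pi_0}(z)}\right|=\frac1n\log|\det(I+Z'T(z))| .$$
W.h.p. $h_n$ is subharmonic and at most $C$ on the neighborhood from step 2. Its Laplacian is $2\pi/n$ times the counting measure of the eigenvalues of $-M$.

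Apply Lemma 3 conditionally on $\mathcal L_{\Pi_0}$, using (15) and a union bound. W.h.p.,
$$h_n(x_0)\ge c,\qquad|h_n(b-j/n)|\le\frac{9\log n}n\quad(0\le j\le n).\tag{16}$$

Shrink the neighborhood so that it lies in $\{\mathrm{Re}\,z\ge c\}$. Suppose that the eigenvalue claim fails for every constant. Along a subsequence we can then choose realizations that satisfy all the preceding events and for which $-M$ has only $o(n)$ eigenvalues in the neighborhood. We may assume that $x_0\to x_\infty$, and we work on a fixed connected neighborhood of $[x_\infty,b]$.

A sequence of subharmonic functions that is uniformly bounded above on a domain either tends to $-\infty$ locally uniformly or has a subsequence that converges in $L^1_{\rm loc}$ [18, Theorem 4.1.9]. By (16), the second case holds. The limit $h$ has zero Laplacian, so it is harmonic.

Near $[b-1,b]$ the $h_n$ are themselves harmonic, because $\|M\|\le b-2$. They therefore converge uniformly there, and (16) gives $h=0$ on $[b-1,b]$. By real analyticity, $h=0$ on $[x_\infty,b]$. However, the sub-mean-value inequality on a small disc about $x_0$ gives $h(x_\infty)\ge\limsup h_n(x_0)\ge c$. This contradiction proves the eigenvalue claim.

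*4) Growth of the iterates.* Let $v^*M=\lambda v^*$ with $v\neq0$ and $\mathrm{Re}\,\lambda\le-c$. Let $\chi_t$ be $v^*w_t$ minus the constant that removes the affine term in (1). Then
$$\chi_{t+1}=(1-\eta_t\lambda)\chi_t-\eta_t\zeta_t,$$
where the $\zeta_t$ are IID centered Gaussians. Put $\pi_t=\prod_{j<t}(1-\eta_j\lambda)$. Then $|\pi_t|\ge\prod_{j<t}(1+c\eta_j)\to\infty$, and telescoping gives $\sum_t\eta_t/|\pi_{t+1}|\le1/c$. Hence, almost surely,
$$\chi_t/\pi_t\to\chi_0-\sum_t\eta_t\zeta_t/\pi_{t+1}.$$
If $\sigma>0$, this limit has no atoms and is almost surely nonzero. If $\sigma=0$, it equals $\chi_0$, which is nonzero for almost every $w_0$. ∎

## Appendix C: Proof of Theorem 2

*Part (i).* Apply Lemma 2 at $z=0$ with $J=B=I$. W.h.p. $M$ is invertible. Writing $\xi_L,\xi_E$ for the label noises, block inversion gives
$$\Sigma^{1/2}(\bar w-w^\circ)=n^{-1/2}\big([\mathcal L_I(0)^{-1}]_{0L}\,\xi_L+[\mathcal L_I(0)^{-1}]_{0E}\,\xi_E\big).$$
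Given the inputs, the squared norm of this vector has variance $O(1/n)$. Its mean is $\sigma_y^2$ times the sum of the two random entries in (12). Since $N_I\mathbf v(I)=R(a)\mathbf v(I)$, that sum is asymptotically $R(a)/(1-R(a))$. This proves (6).

*Part (ii).* Invertibility at $z=0$ does not exclude other unstable eigenvalues, such as oscillating ones. The next lemma excludes them.

**Lemma 4.** *Under the hypotheses of Theorem 2(ii), every $z$ in the closed first quadrant has an admissible pair with $\mathcal R\le1-c$.*

*Proof:* For $z=0$, use $(0,\ell_a)$. Let $z\ne0$, and let $\mathcal S$ be the sector of Lemma 1 with $\phi=\arg z$.

*1) Existence.* Consider the map
$$z_1'=\frac{z+z_1q_1+z_2q_2}{\rho_L},\qquad z_2'=a\left[\frac{a-1}{z_1'}+\frac{1-q_1-q_2}z\right]^{-1}.$$
For $z_1,z_2\in\mathcal S$, Lemma 1 gives $z_1'\in\mathcal S\setminus\{0\}$. Both terms in the bracket lie in the conjugate sector. Thus $z_2'\in\mathcal S\setminus\{0\}$, and (10) gives $|z_2'|\le b_2:=a|z|/(1-\gamma)$.

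Put $b_1=(|z|+\gamma_2b_2)/(\rho_L-\gamma_1)$. The map is continuous and sends the compact convex set $\{(z_1,z_2)\in\mathcal S^2:|z_j|\le b_j\}$ into itself. By Brouwer's theorem, it has a fixed point. At this point, set $\ell=1-z_2/z_1$.

The first fixed-point equation says $z=\alpha z_1$, so $\alpha\in\mathcal S$. Since $1-q_1-q_2=\alpha+\beta$, the second says $a\alpha/(1-\ell)=a\alpha+\beta$. Hence (11) holds.

It follows that $\beta=\ell(a\alpha+\beta)$, that is, $\rho_E=\ell[(a-1)\alpha+1-q_1]$. With $u=1/\ell-1$, this becomes
$$\rho_Eu=(a-1)\alpha+\rho_L-q_1=a(\rho_L-q_1)-(a-1)(1-\ell)q_2 .\tag{17}$$
The middle expression has positive real part. Thus $|\ell|<1$ and $|1-\ell|<1$, so the pair is admissible. Equation (17) also gives $|\ell|\ge c$.

*2) Comparison with $z=0$.* Put $m=\rho_L-\gamma_1>\gamma_2$ and
$$\Psi(u)=(m-\gamma_2)|1+u|^2+2\gamma_2(1+\mathrm{Re}\,u).$$
By $\|H\|\le1$ and (8),
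$$1-\mathcal R\ \ge\ 1-\frac{\gamma-2\gamma_2\mathrm{Re}\,\ell}{\rho_L}-\frac{V\gamma_2|\ell|^2}{\rho_L\rho_E}=\frac{|\ell|^2}{\rho_L}\left(\Psi(u)-\frac{V\gamma_2}{\rho_E}\right).$$
Equality holds at $z=0$, where $u$ equals $u_0=1/\ell_a-1$. It therefore suffices to prove $\Psi(u)\ge\Psi(u_0)$, since this gives $1-\mathcal R\ge|\ell|^2(1-R(a))/\ell_a^2\ge c$.

The inequality is immediate if $\mathrm{Re}\,u\ge u_0$. Suppose that $\mathrm{Re}\,u<u_0$. Put $t_1=|1-\ell|$ and $t_0=1-\ell_a$, and define
$$x(t)=\frac{am-(a-1)\gamma_2t}{\rho_E},\qquad F(t)=\frac{m-\gamma_2t^2}{1-t^2}.$$
By (17), $\mathrm{Re}\,u\ge x(t_1)$ and $u_0=x(t_0)$. This forces $a>1$ and $t_1>t_0$. The hypothesis $n_L\ge Q+Q_2$ then applies and gives $m\ge2\gamma_2$.

Using $|1+u|^2=(1+2\,\mathrm{Re}\,u)/(1-t_1^2)$, we obtain
$$\Psi(u)-\gamma_2=(1+2\,\mathrm{Re}\,u)F(t_1)\ge(1+2x(t_1))F(t_1).$$
In the same way, $\Psi(u_0)-\gamma_2=(1+2x(t_0))F(t_0)$. It remains to show that $(1+2x)F$ is nondecreasing on $[t_0,1)$.

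On this interval, $0<x(t)\le u_0\le t/(1-t)$ and $-x'(t)/x(t)\le\gamma_2/(m(1-t))$. Hence
$$-\frac d{dt}\log(1+2x)=\frac{2x}{1+2x}\cdot\frac{-x'}x\le\frac{2t\,\gamma_2}{m(1-t^2)}\le\frac{2t\,(m-\gamma_2)}{(m-\gamma_2t^2)(1-t^2)}=\frac d{dt}\log F .$$
This proves the lemma. ∎

W.h.p. $\|M\|\le C$. By Lemmas 2 and 4 and the net argument, w.h.p. $\mathcal L_I(z)$ is invertible on a $c$-neighborhood of the part of the first quadrant with $|z|\le C$. Since $M$ is real, the same holds for the conjugate set. Every eigenvalue of $M$ therefore has real part at least $c$.

Fix data with this property. Choose $U\succ0$ with $M^\top U+UM=I$, and put $e_t=w_t-\bar w$. For a finite constant $C'$,
$$\mathbb E\big[e_{t+1}^\top Ue_{t+1}\mid e_0,\dots,e_t\big]\le(1+C'\eta_t^2)\,e_t^\top Ue_t-\eta_t\|e_t\|^2+C'\eta_t^2 .$$
Since $\sum_t\eta_t^2<\infty$, the Robbins–Siegmund theorem [19] shows that, almost surely, $e_t^\top Ue_t$ converges and $\sum_t\eta_t\|e_t\|^2<\infty$. As $\sum_t\eta_t=\infty$, the limit is zero. ∎
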